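# THE EXACT IMPLICIT TRUST REGION OF MINIMUM-VARIANCE POLICY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy can be improved by replacing it with the behavioral policy that evaluates it with least variance. This update is known to enforce an implicit trust region when the available trajectory distributions satisfy a convexity condition. In stochastic environments, both the condition and the resulting inequality can fail. In this paper, we compute the exact worst-case Rényi divergence between consecutive trajectory distributions, over all environments and horizons, for every finite positive order and in both directions. The answer has a phase transition. For variance minimization, the importance weights have a horizon-free variance bound if and only if the ratio between the largest and smallest shifted returns is below $128/3$. The known trust-region inequality holds up to a horizon-free constant precisely below the same threshold. Finally, we extend that inequality to policies constrained separately at each history, including Gaussian ones.

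## 1 INTRODUCTION

Policy Optimization (PO) algorithms often restrict each update to a *trust region*, so that old samples remain informative about the new policy (Schulman et al., 2015). For trajectory-level Importance Sampling (IS), the relevant distance is the Rényi divergence between trajectory distributions, whose second order determines the variance of the weights (Metelli et al., 2018).

Metelli et al. (2023) proposed to obtain a trust region without imposing one. They move from the current trajectory distribution $P$ to the available distribution $Q^\dagger$ that minimizes the $\alpha$-moment of an IS estimator. This is a Rényi projection of the zero-variance distribution $\mathcal I[P]$. Their central guarantee (Theorem 5.4) states that, if the available set contains $P$ and is $(1-\alpha)$-convex, then

$$D_\alpha(Q^\dagger\|P)\le\Delta:=D_\alpha(\mathcal I[P]\|P)-D_\alpha(\mathcal I[P]\|Q^\dagger).\tag{1}$$

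However, a policy does not control the transitions. We shall see that (1) can be false even when *all* policies are available.

Related works study other divergences or other updates. Russo (2026) identifies the state-wise $\chi^2$ trust region of success conditioning, which corresponds to $\alpha=1$. Liu (2026) bounds a trajectory-level Rényi divergence for KL-regularized optimal policies under stochastic transitions. Levy et al. (2026) control policy updates through a John–Nirenberg inequality. To our knowledge, the following question has remained open: "*How large is the trust region of variance minimization in a stochastic environment?*"

**Outline of the Contributions** After the background (Section 2), we describe the update recursively (Section 3). Our main result gives the exact radius of the trust region without any convexity assumption. From it, we determine exactly when (1) holds up to a constant (Section 4). We then treat constrained policies (Section 5) and draw consequences for PO (Section 6). Proofs are in Appendix A. They use the Bellman function method of Burkholder (1984) and a stopping argument modeled on reverse Hölder inequalities for martingales (Kazamaki, 1994).

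## 2 PRELIMINARIES

**Mathematical Notation** For $\beta\in(0,\infty)$, let $D_\beta(Q\|P)=\frac1{\beta-1}\log\int q^\beta p^{1-\beta}$, with $D_1=D_{\rm KL}$. We write $b=\beta-1$ and

$$\psi(t)=\frac{e^{bt}-1}{b},\qquad\phi_\beta(z)=z\psi(\log z)-z+1,$$

where $\psi(t)=t$ if $\beta=1$. Thus $\phi_\beta(1)=\phi_\beta'(1)=0$ and $\phi_\beta''(z)=\beta z^{\beta-2}$. A set of distributions is $(1-\alpha)$-*convex* if it is closed under the normalized mixtures $((1-t)q_0^{1-\alpha}+tq_1^{1-\alpha})^{1/(1-\alpha)}$, $t\in[0,1]$ (van Erven & Harremoës, 2014).

**Policy Optimization** Trajectories $(s_0,a_0,\dots,s_H)$ have a finite horizon $H$ and take values in standard Borel spaces. A *node* $n$ is a trajectory prefix, and complete trajectories are *leaves*. At a *decision node*, the policy $\pi(\cdot|n)$ draws an action. At a *chance node*, including the root $\varnothing$, the environment draws a state. Both kernels may depend on the whole prefix. We denote by $P$ the trajectory law of $\pi$, by $n'$ the random child of $n$, and by $\mathbb E_n$ the expectation under $P$ given $n$. A sum over $m\succeq n$ runs over the non-leaf nodes visited from $n$ onward.

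**Importance Sampling** Let $g=h\circ f$, where $f$ is the return and $h$ is an increasing transformation chosen by the user. The update is invariant under rescaling $g$, and we assume

$$1\le g\le\kappa,\qquad\kappa>1.$$

The zero-variance distribution $\mathcal I[P]$ has density $pg/\mathbb E_P[g]$. Fix $\alpha>1$ and let

$$M(Q)=\int p^\alpha q^{1-\alpha}g^\alpha,\qquad J(Q)=\mathbb E_Q[g^\alpha].$$

Minimizing the $\alpha$-moment $M(Q)$ is equivalent to minimizing $D_\alpha(\mathcal I[P]\|Q)$, and

$$\Delta=\frac1{\alpha-1}\log\frac{J(P)}{M(Q^\dagger)}.$$

A bound is *horizon-free* if it is uniform over horizons, environments, policies $\pi$, and functions $g$ with values in $[1,\kappa]$.

## 3 MINIMUM-VARIANCE BEHAVIORAL POLICY

At each decision node, the new policy is chosen from a set $\Pi(n)$ containing $\pi(\cdot|n)$. Define $v=g^\alpha$ at leaves, $v(n)=\mathbb E_n[v(n')]$ at chance nodes, and

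$$v(n)=\min_{\pi'\in\Pi(n)}\mathbb E_n\big[(\pi'/\pi)^{1-\alpha}v(n')\big]$$

at decision nodes. We assume that a measurable policy $\pi^\dagger$ attains these minima. Let $Q^\dagger$ be its law and let $y=v^{1/\alpha}$. We call the policy space *unconstrained* when every $\Pi(n)$ contains all action distributions.

**Proposition 3.1.** *The distribution $Q^\dagger$ minimizes $M$, with $M(Q^\dagger)=v(\varnothing)$, and $\mathbb E_n[g]\le y(n)\le\kappa$. In the unconstrained space, $Q^\dagger$ exists, is unique, and satisfies*

$$\text{chance: }\ y(n)^\alpha=\mathbb E_n[y(n')^\alpha];\qquad\text{decision: }\ y(n)=\mathbb E_n[y(n')],\quad\frac{\pi^\dagger}{\pi}=\frac{y(n')}{y(n)}.\tag{2}$$

Recursions of this kind are known; see Liu & Zhang (2024) for the variance of per-decision IS. Suppose that $\pi$ and the environment are Markov. Then $\pi^\dagger$ is Markov for terminal rewards, and for additive rewards when $h$ is exponential. For other $h$, it suffices to append the accumulated reward to the state.

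In a deterministic environment, the ratios in (2) telescope. Hence $Q^\dagger=\mathcal I[P]$, and every Rényi divergence is at most $\log\kappa$. Random transitions break the telescoping, which raises three questions. **(Q1)** How large can the divergence become? **(Q2)** Does (1) survive up to a constant? **(Q3)** What remains true for constrained policies?

## 4 UNCONSTRAINED POLICY SPACE

### 4.1 Exact Trust Region

To answer **(Q1)**, define

$$\mathcal T^+_\beta(\kappa)=\sup D_\beta(Q^\dagger\|P),\qquad\mathcal T^-_\beta(\kappa)=\sup D_\beta(P\|Q^\dagger).$$

The suprema range over all horizons, environments, policies $\pi$, and $g$ with values in $[1,\kappa]$. For a sign $\sigma=\pm1$, let

$$G_{\rm env}(r)=br^2-\alpha r,\qquad G_{\rm pol}(r)=(1+\sigma r)(\beta+\sigma br),\qquad G=\max\{G_{\rm env},G_{\rm pol}\}.$$

Let $\Omega$ be the largest open interval containing $0$ on which $G>0$. For $t\ge0$, define $r_-(t)\le0\le r_+(t)$ in $\Omega$, and then $\Lambda(t)$, by

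$$\int_0^{r_\pm(t)}\frac{u\,du}{G(u)}=t,\qquad\Lambda(t)=\int_{r_-(t)}^{r_+(t)}\frac{du}{G(u)}.$$

These integrals are elementary. We show in the proof that $\Lambda$ is well defined, continuous, and strictly increasing. Finally, for $\beta>1$, let

$$\kappa^*(\beta)=\frac{\beta(\beta+\alpha)}{(\beta-1)(\beta+\alpha-1)}\left(\frac{(\beta+\alpha)(\beta+\alpha-1)}{\beta(\beta-1)}\right)^{1/\alpha}.$$

**Theorem 4.1.** *For all $\alpha>1$, $\beta\in(0,\infty)$, $\kappa>1$, and $\sigma=\pm1$,*

$$\mathcal T^\sigma_\beta(\kappa)=\begin{cases}\Lambda^{-1}(\log\kappa)&\text{if }\log\kappa<\Lambda(\infty),\\ \infty&\text{otherwise.}\end{cases}$$

*The supremum is approached by Markov Decision Processes (MDPs) with four states, two actions, terminal rewards, and stationary $\pi,\pi^\dagger$. Moreover:*

*(i) $\mathcal T^+_\beta(\kappa)<\infty$ if and only if $\beta\le1$ or $\kappa<\kappa^*(\beta)$;*

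*(ii) $\mathcal T^-_\beta(\kappa)<\infty$ if and only if $\beta\le\alpha+1$ or $\kappa<\kappa^*(\beta-\alpha)$;*

*(iii) if $\beta>1$ and $\kappa>\kappa^*(\beta)$, there are a fixed MDP and policy for which $D_\beta(Q^\dagger\|P)$ grows linearly in $H$.*

The function $\kappa^*$ decreases from $\infty$ to $1$. Thus every $\kappa>1$ has a finite critical order, in contrast with deterministic environments.

The proof uses only (2) and also applies to $\alpha=1$. In that case, (2) is the reward-weighted update of Russo (2026), with a positive terminal reward, and the threshold is $((\beta+1)/(\beta-1))^2$.

For variance minimization, the radius takes a simple form.

**Corollary 4.2.** *Let $\alpha=2$. Then $\mathcal T_2^+(\kappa)$ is finite if and only if $\kappa^2<128/3$. In that case, it equals $-\log(1-t^2)$, where $t\in(0,1)$ solves*

$$\kappa=\frac{1+t}{1-t}\quad\text{if }\kappa\le\tfrac53,\qquad\kappa^2=\frac{32}{27}(1+t)^2(1+8t^2)\quad\text{if }\kappa\ge\tfrac53.$$

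### 4.2 Pythagorean Inequality

We turn to **(Q2)**. For $\beta\ge1$, let $C_\beta(\kappa)$ be the least horizon-free constant such that

$$D_\beta(Q^\dagger\|P)\le C_\beta(\kappa)\,\Delta.$$

Define $K_\beta(u)=\inf_{L>1}L^\beta\big(1+uL^\beta/\phi_\beta(L)\big)$. This is finite for finite $u$ and tends to $1$ as $u\downarrow0$.

**Theorem 4.3.** *For every $\beta\ge1$,*

$$\max\left\{\frac\beta\alpha\kappa^\alpha,\ \frac{\mathcal T^+_\beta(\kappa)}{\log\kappa}\right\}\le C_\beta(\kappa)\le\frac\beta\alpha\,\kappa^{\alpha+|\beta-\alpha|}\,K_\beta\big(\psi(\mathcal T^+_\beta(\kappa))\big).$$

*Hence $C_\beta(\kappa)$ is finite if and only if $\beta=1$ or $\kappa<\kappa^*(\beta)$. Furthermore, $C_\beta(\kappa)\to\beta/\alpha$ as $\kappa\downarrow1$.*

Since $C_\alpha(\kappa)\ge\kappa^\alpha>1$, inequality (1) fails in some environment for every $\kappa>1$, and so does its convexity hypothesis. Theorem 4.3 replaces it on the largest possible range of $\kappa$. It also covers orders above $\alpha$, which (1) does not control.

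## 5 CONSTRAINED POLICY SPACE

An answer to **(Q3)** requires some structure. Indeed, let $g$ be nonconstant under $P$, let $S\perp P$, and consider the class $\{P,(1-\epsilon)\mathcal I[P]+\epsilon S\}$. For small $\epsilon$, the projection is the second element, whose KL divergence from $P$ is infinite.

A condition on single decisions is enough. Let $\Delta(n)=\frac1{\alpha-1}\log\big(\mathbb E_n[v(n')]/v(n)\big)$. For some $\beta\ge1$ and $\lambda>0$, we require

$$D_\beta\big(\pi^\dagger(\cdot|n)\,\|\,\pi(\cdot|n)\big)\le\lambda\Delta(n)\quad\text{at every decision node.}\tag{3}$$

**Proposition 5.1.** *Condition (3) holds in each of the following cases:*

*(a) each $\Pi(n)$ is $(1-\alpha)$-convex, with $\beta=\alpha$ and $\lambda=1$;*

*(b) each $\Pi(n)$ is an exponential family whose natural parameter ranges over a convex subset of the interior of its domain, with $\beta=\lambda=1$;*

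*(c) each $\Pi(n)$ consists of Gaussians with a fixed covariance and a convex set of means, with any $\beta\ge1$ and $\lambda=\beta$.*

Define

$$\Gamma_\beta(\eta)=\inf_{L>1}\frac{L^\beta}{\big(1-\eta L^{2\beta}/\phi_\beta(L)\big)_+}.$$

This function is non-decreasing, finite for small $\eta$, and tends to $\Gamma_\beta(0)=1$ as $\eta\downarrow0$.

**Theorem 5.2.** *Assume (3). Let $S(n)=\mathbb E_n\sum_{m\succeq n}\psi(\lambda\Delta(m))$, and let $\eta$ be the supremum of $S$ over nodes containing an action. Whenever the displayed constants are finite:*

*(i) $\psi\big(D_\beta(Q^\dagger\|P)\big)\le\Gamma_\beta(\eta)\,S(\varnothing)$;*

*(ii) $D_\beta(Q^\dagger\|P)\le k\kappa^\alpha\,\Gamma_\beta\big(k\frac{\kappa^\alpha-1}{\alpha-1}\big)\,\Delta$, where $k=\psi(\lambda\log\kappa)/\log\kappa$;*

*(iii) if $\beta=1$, then $D_{\rm KL}(Q^\dagger\|P)\le\lambda\kappa^\alpha K_1\big(\lambda\frac{\kappa^\alpha-1}{\alpha}\big)\,\Delta$.*

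For one decision from a fixed state, $\eta=0$, and statement (i) in case (a) is exactly (1). The theorem therefore extends (1) from one decision to arbitrarily many. The constant in (ii) is finite for $\kappa$ near $1$ and tends to $\lambda$. The constant in (iii) is finite for every $\kappa$. Since $D_{\rm KL}\le D_\beta$, statement (iii) applies with $\lambda=1$ in all three cases of Proposition 5.1.

## 6 CONSEQUENCES FOR POLICY OPTIMIZATION

**Performance Improvement and Convergence** The preceding bounds compare the size of each update with its improvement.

**Corollary 6.1.** *Let $Q_{i+1}$ be the update of $Q_i$, and let $C$ be a finite constant multiplying $\Delta$ in Theorem 4.3 or Theorem 5.2(ii)–(iii). If the corresponding assumptions hold at every iteration, then*

$$J(Q_{i+1})\ge J(Q_i)\,e^{D_\beta(Q_{i+1}\|Q_i)/C},\qquad\sum_{i\ge0}D_\beta(Q_{i+1}\|Q_i)\le C\alpha\log\kappa.$$

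Theorems 5.2 and 5.3 of Metelli et al. (2023) give monotonicity and convergence of $J(Q_i)$. The corollary also bounds the total divergence of the run. In the unconstrained space with $\beta>1$, no horizon-free bound exists when $\kappa\ge\kappa^*(\beta)$, even for the first update.

**Return Translation** Consider the unconstrained space with $f\in[0,F]$, $\alpha=2$, and $h(f)=\sqrt{f+f_0}$. The update then improves the expected return itself, and $\kappa^2=1+F/f_0$. By Corollary 4.2, $\mathrm{Var}_P[q^\dagger/p]$ has a horizon-free bound if and only if

$$f_0>\tfrac{3}{125}F.$$

For $f_0<3F/125$, this variance can grow exponentially in $H$. For $f_0=F/7$, we get $t=1/2$, so its supremum is exactly $1/3$.

**Choice of the Moment** With samples from $P$, the penalty in Theorem 6.1 of Metelli et al. (2023), evaluated at $Q^\dagger$, contains the integral $e^{(2\alpha-2)D_{2\alpha-1}(P\|Q^\dagger)}$. By Theorem 4.1(ii), in the unconstrained space it has a horizon-free bound for every $\kappa$ exactly when $\alpha\le2$.

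## 7 DISCUSSION AND CONCLUSIONS

We have determined the trust region that moment minimization enforces in stochastic environments, together with the exact range on which a Pythagorean inequality survives. The radius and thresholds in Section 4 are sharp. We do not claim optimality for the upper constant of Theorem 4.3 at fixed $\kappa$, or for the range of $\kappa$ in Theorem 5.2(ii). Our results concern exact projections with separate constraints at each history. Sampled updates and general parameter sharing across histories remain open.

## A PROOFS AND DERIVATIONS

Throughout, $\xi$ is the one-step likelihood ratio of the new policy to $\pi$. It equals $1$ at chance nodes.

### A.1 Proofs of Section 3

*Proof of Proposition 3.1.* By backward induction, every admissible policy satisfies $\mathbb E_n[g^\alpha\prod_{m\succeq n}\xi^{1-\alpha}]\ge v(n)$. Equality holds exactly when the local minima are attained almost surely. This proves the claim about $M$.

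At a decision node, Hölder's inequality and $\mathbb E_n[\xi]\le1$ give

$$\mathbb E_n[y(n')]\le\mathbb E_n[\xi^{1-\alpha}v(n')]^{1/\alpha}\,\mathbb E_n[\xi]^{1-1/\alpha}\le\mathbb E_n[\xi^{1-\alpha}v(n')]^{1/\alpha}.$$

Equality holds throughout exactly when $\xi=y(n')/\mathbb E_n[y(n')]$. This proves (2) and uniqueness in the unconstrained space. In general, we obtain

$$\mathbb E_n[y(n')]^\alpha\le v(n)\le\mathbb E_n[v(n')],\tag{4}$$

where the upper bound uses $\pi(\cdot|n)\in\Pi(n)$. By Jensen's inequality, (4) also holds at chance nodes. Induction gives $\mathbb E_n[g]\le y(n)\le\kappa$. ∎

We record some consequences. Let $\delta(n)=\mathbb E_n[v(n')]-v(n)\ge0$. Telescoping gives $\mathbb E_n\sum_{m\succeq n}\delta(m)=\mathbb E_n[g^\alpha]-v(n)$. At the root, this equals $J(P)(1-e^{-(\alpha-1)\Delta})$. Therefore

$$\mathbb E_n\sum_{m\succeq n}\delta(m)\le\kappa^\alpha-1,\qquad\mathbb E_P\sum_{m\succeq\varnothing}\delta(m)\le(\alpha-1)\kappa^\alpha\Delta.\tag{5}$$

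Any random variable $Y\in[1,\kappa]$ satisfies $\mathbb E[Y^\alpha]\le\kappa^{\alpha-1}\mathbb E[Y]^\alpha$. Together with (4), $y(\varnothing)\ge\mathbb E_P[g]$, and $v\ge1$, this yields

$$\Delta\le\log\kappa,\qquad\Delta(n)\le\min\left\{\log\kappa,\frac{\delta(n)}{\alpha-1}\right\}.\tag{6}$$

### A.2 Proofs of Section 4

*Proof of Theorem 4.1.* Write $\ell=\log\kappa$, and give each node the *label* $x(n)=\log y(n)\in[0,\ell]$.

**Step 1: a common recursion.** Let $D(n)$ be the divergence of order $\beta$, in direction $\sigma$, between the two continuation laws from $n$. It vanishes at leaves. Define a kernel $\nu$ and parameters $(\theta,\omega)$ as follows.

| Node | $\nu$ | $(\theta,\omega)$ |
|---|---|---|
| chance | environment | $(\alpha,0)$ |
| decision, $\sigma=+1$ | $\pi^\dagger$ | $(-1,1)$ |
| decision, $\sigma=-1$ | $\pi$ | $(1,-1)$ |

At a decision node, $\log\xi=x(n')-x(n)$. Hence (2) and the factorization of the likelihood ratio give, at every non-leaf node,

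$$e^{\theta x(n)}=\mathbb E_\nu\big[e^{\theta x(n')}\big],\qquad\psi\big(D(n)+\omega x(n)\big)=\mathbb E_\nu\big[\psi\big(D(n')+\omega x(n')\big)\big].\tag{7}$$

For $\beta=1$, the second identity is the chain rule for KL divergence.

**Step 2: the Bellman function.** Let $N(r)=\int_0^ru\,du/G(u)$. This function increases strictly as $r$ moves away from $0$. It diverges at both ends of $\Omega$: at a finite endpoint, which is nonzero, $G$ vanishes and is locally Lipschitz; at an infinite endpoint, $G$ grows at most quadratically. Thus $r_\pm$ are well defined. The function $\Lambda$ is continuous and strictly increasing, with $\Lambda(0)=0$ and $\Lambda(\infty)=\int_\Omega du/G(u)$.

Suppose $\ell<\Lambda(\infty)$, and put $R=\Lambda^{-1}(\ell)$. On $[0,\ell]$, define $r(x)$ and $d(x)$ by

$$\int_{r(x)}^{r_+(R)}\frac{du}{G(u)}=x,\qquad d(x)=R-N(r(x)).$$

Then $r'=-G(r)$ and $d'=r$, so $d$ is $C^2$. Moreover, $d(0)=d(\ell)=0$ and $0\le d\le R$. The maximum $R$ is attained at the point $x_*$ where $r=0$.

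For either type of node, define $\Phi$ by $\Phi(e^{\theta x})=\psi(d(x)+\omega x)$. Differentiating twice gives

$$\Phi''(e^{\theta x})=\frac{e^{b(d+\omega x)}}{\theta^2e^{2\theta x}}\Big[b(r+\omega)^2-\theta(r+\omega)-G(r)\Big].\tag{8}$$

The bracket equals $G_{\rm env}-G$ at chance nodes and $G_{\rm pol}-G$ at decision nodes. Both resulting functions, $\Phi_{\rm env}$ and $\Phi_{\rm pol}$, are therefore concave.

**Step 3: the upper bound.** We claim that $D(n)\le d(x(n))$. This holds at leaves. If it holds at the children of $n$, then (7) and Jensen's inequality give

$$\psi\big(D(n)+\omega x(n)\big)\le\mathbb E_\nu\big[\Phi(e^{\theta x(n')})\big]\le\Phi(e^{\theta x(n)}).$$

Since $\psi$ is strictly increasing, the claim follows. In particular, $D(\varnothing)\le R$.

**Step 4: the lower bound.** Any label lying strictly between two others can be *split* into them. At a decision node, choose the two probabilities of $\pi$ to preserve the mean of $e^x$. At a chance node, preserve the mean of $e^{\alpha x}$. If we set $g=e^x$ at the leaves, then (2) shows that the prescribed labels are the actual values of $\log y$.

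If $G(r(x))=G_{\rm pol}(r(x))$ throughout $[0,\ell]$, then $\Phi_{\rm pol}$ is affine. A single decision splitting $x_*$ into $\{0,\ell\}$ attains $R$.

Otherwise, observe that $G_{\rm pol}-G_{\rm env}$ is affine in $r$ and positive at $r=0$. A point $c\in(0,\ell)$ therefore divides $[0,\ell]$ into two intervals. On one, which contains $x_*$ in its interior, $\Phi_{\rm pol}$ is affine. On the other, $\Phi_{\rm env}$ is affine. Call their outer endpoints $x_{\rm pol}$ and $x_{\rm env}$, so that $\{x_{\rm pol},x_{\rm env}\}=\{0,\ell\}$.

Let $c_\epsilon$ lie at distance $\epsilon$ from $c$, toward $x_{\rm env}$. Make $0$ and $\ell$ absorbing, and define a *round* by the splits

$$c\ \xrightarrow{\text{decision}}\ \{x_{\rm pol},c_\epsilon\},\qquad c_\epsilon\ \xrightarrow{\text{chance}}\ \{c,x_{\rm env}\}.$$

Let $D^{(j)}$ be the divergence from $c$ with $j$ rounds remaining. Then $D^{(0)}=0$, and (7) gives $D^{(j+1)}=\mathsf R_\epsilon(D^{(j)})$ for a fixed map $\mathsf R_\epsilon$. We have

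$$\mathsf R_\epsilon(d(c))=d(c)+O(\epsilon^2).\tag{9}$$

Indeed, with continuation value $d(c)$, the chance split returns exactly $d(c_\epsilon)$. For the decision split, the $C^2$ function $\Phi_{\rm pol}$ agrees with its tangent at label $c$ exactly at $x_{\rm pol}$, and up to $O(\epsilon^2)$ at $c_\epsilon$.

The decision split reaches $x_{\rm pol}$ with $\nu$-probability $p_\epsilon=\Theta(\epsilon)$. If $\beta\ne1$, then (7) gives

$$e^{b\mathsf R_\epsilon(z)}=\mu_\epsilon+\gamma_\epsilon e^{bz},\qquad\gamma_\epsilon>0,\quad\mu_\epsilon\ge p_\epsilon e^{-|b|\ell}.$$

By (9), $(1-\gamma_\epsilon)e^{bd(c)}=\mu_\epsilon+O(\epsilon^2)$. For small $\epsilon$, it follows that $1-\gamma_\epsilon$ is at least a positive constant times $\epsilon$. Consequently,

$$\lim_{j\to\infty}e^{bD^{(j)}}=\frac{\mu_\epsilon}{1-\gamma_\epsilon}=e^{bd(c)}+O(\epsilon).$$

If $\beta=1$, then $\mathsf R_\epsilon$ is affine with slope in $[0,1-p_\epsilon]$. Equation (9) again gives $\lim_jD^{(j)}=d(c)+O(\epsilon)$.

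Precede the rounds by a decision splitting $x_*$ into $\{x_{\rm pol},c\}$. Since $\Phi_{\rm pol}$ is affine there, the root divergence tends to $d(x_*)=R$ as $j\to\infty$ and then $\epsilon\downarrow0$. This MDP has states $x_*,c,0,\ell$, and both policies are stationary.

Thus $\mathcal T^\sigma_\beta(\kappa)=R$. For $\ell\ge\Lambda(\infty)$, the supremum is infinite by monotonicity in $\kappa$.

**Step 5: the thresholds.** The integral $\Lambda(\infty)$ diverges if $\Omega$ has a finite endpoint. It also diverges if $\beta\le1$, because $G$ is then bounded above by a multiple of $1+|r|$.

Let $\beta>1$ and $\sigma=+1$. The function $G_{\rm env}$ is nonpositive only on $[0,\alpha/b]$, and $G_{\rm pol}$ only on $[-\beta/b,-1]$. Hence $\Omega=\mathbb R$. The two functions cross at $r_0=-\beta/(2\beta+\alpha-1)$, so

$$\Lambda(\infty)=\int_{r_0}^\infty\frac{dr}{(1+r)(\beta+br)}+\int_{-\infty}^{r_0}\frac{dr}{r(br-\alpha)}=\log\frac{\beta+br_0}{b(1+r_0)}+\frac1\alpha\log\Big(1-\frac\alpha{br_0}\Big).$$

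Substituting $r_0$ gives $\log\kappa^*(\beta)$, which proves (i).

Let $\beta>1$ and $\sigma=-1$. Now $G_{\rm pol}$ is nonpositive exactly on $[1,\beta/b]$. This interval meets $[0,\alpha/b]$ if and only if $\beta\le\alpha+1$, in which case $\Lambda(\infty)=\infty$. Whenever $\Omega=\mathbb R$, the substitution $\rho=br$ gives, for either sign,

$$\Lambda(\infty)=\int_{\mathbb R}\frac{d\rho}{\max\{\rho(\rho-\alpha),\ (\beta-1+\sigma\rho)(\beta+\sigma\rho)\}}.$$

The reflection $\rho\mapsto\alpha-\rho$ turns the integral for $(\beta,-1)$ into the one for $(\beta-\alpha,+1)$. This proves (ii).

**Step 6: linear growth.** Take $\sigma=+1$ and run $H$ rounds from $c$, with $x_{\rm pol}=0$, $x_{\rm env}=\ell$, and

$$e^c=y_0:=\frac{\beta(\beta+\alpha)}{(\beta-1)(\beta+\alpha-1)}\in(1,\kappa).$$

The path that is never absorbed gives $e^{bD^{(H)}}\ge\gamma_\epsilon^H$, where

$$\gamma_\epsilon=e^{\beta\epsilon}\,\frac{y_0-1}{y_0e^\epsilon-1}\,\frac{\kappa^\alpha-y_0^\alpha e^{\alpha\epsilon}}{\kappa^\alpha-y_0^\alpha},\qquad\frac{d\log\gamma_\epsilon}{d\epsilon}\Big|_{\epsilon=0}=\beta-\frac{y_0}{y_0-1}-\frac{\alpha}{(\kappa/y_0)^\alpha-1}.$$

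At $\kappa=\kappa^*(\beta)$, the two subtracted terms are $\frac{\beta(\beta+\alpha)}{2\beta+\alpha-1}$ and $\frac{\beta(\beta-1)}{2\beta+\alpha-1}$, whose sum is $\beta$. For larger $\kappa$, the derivative is positive, so $\gamma_\epsilon>1$ for some fixed $\epsilon$. Conversely, $\xi\le\kappa$ gives $D^{(H)}\le H\ell$. This proves (iii). ∎

*Proof of Corollary 4.2.* Here $r_0=-2/5$ and $\kappa^*(2)^2=128/3$. For $r\ge-2/5$, integration gives

$$1-e^{-N(r)}=\Big(\frac r{2+r}\Big)^2,\qquad\int_0^r\frac{du}{G(u)}=\log\Big(1+\frac r{2+r}\Big).$$

For $r\le-2/5$, it gives

$$e^{N(r)}=\frac{4(2-r)}9,\qquad\int_r^0\frac{du}{G(u)}=\log\frac43+\frac12\log\frac{6r}{r-2}.$$

Put $t^2=1-e^{-R}$. The interval $[0,r_+]$ contributes $\log(1+t)$ to $\Lambda(R)$. If $t\le1/4$, the interval $[r_-,0]$ contributes $-\log(1-t)$. If $t\ge1/4$, then $r_-/(r_--2)=(1+8t^2)/9$, and it contributes $\frac12\log\big(\frac{32}{27}(1+8t^2)\big)$. Setting $\Lambda(R)=\log\kappa$ gives both formulas, which meet at $\kappa=5/3$. ∎

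*Proof of Theorem 4.3.* By (2), $\xi\in[1/\kappa,\kappa]$. Comparing second derivatives gives $\phi_\beta\le\frac\beta\alpha\kappa^{|\beta-\alpha|}\phi_\alpha$ on this interval. Also,

$$\mathbb E_n[\phi_\alpha(\xi)]=\frac{\delta(n)}{(\alpha-1)v(n)}\le\frac{\delta(n)}{\alpha-1}.$$

In the notation of Lemma A.1 below, (5) yields $A(\varnothing)\le\frac\beta\alpha\kappa^{\alpha+|\beta-\alpha|}\Delta$. Step 3 above yields $\bar U\le\psi(\mathcal T^+_\beta(\kappa))$. The lemma and the inequality $t\le\psi(t)$ prove the upper bound.

The lower bound $\mathcal T^+_\beta(\kappa)/\log\kappa$ follows from (6). For the other lower bound, let the environment produce $g=\kappa$ with probability $1-p$. With probability $p$, it offers two actions, equally likely under $\pi$, with $g=1$ and $g=1+2\epsilon$. As $\epsilon\downarrow0$,

$$D_\beta(Q^\dagger\|P)\sim\frac{p\beta\epsilon^2}{2},\qquad\Delta\sim\frac{p\alpha\epsilon^2}{2((1-p)\kappa^\alpha+p)}.$$

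Take the ratio and then let $p\downarrow0$. The remaining claims follow from Theorem 4.1, which also shows that $\mathcal T^+_\beta(\kappa)\to0$ as $\kappa\downarrow1$. ∎

### A.3 Proofs of Sections 5 and 6

We use the following form of Hölder's inequality, familiar as the variational Rényi bound (Li & Turner, 2016). For positive random variables $w$ and $z$,

$$\frac{\mathbb E[wz]}{\mathbb E[w]}\ge\left(\frac{\mathbb E[w]}{\mathbb E[wz^{1-\alpha}]}\right)^{1/(\alpha-1)}.\tag{10}$$

It follows by writing $w=(wz^{1-\alpha})^{1/\alpha}(wz)^{1-1/\alpha}$.

*Proof of Proposition 5.1.* For (a), apply (1) on the action space, with target $\pi(\cdot|n)$ and function $y(n')$. Its right-hand side is $\Delta(n)$.

For (b), write $\pi_\vartheta=\exp(\langle\vartheta,\varphi\rangle-B(\vartheta))$. Then

$$\frac1{\alpha-1}\log\mathbb E_n\big[(\pi_\vartheta/\pi)^{1-\alpha}v(n')\big]=B(\vartheta)+V(\vartheta),$$

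where $V$ is a positive multiple of a log-Laplace transform and is therefore convex. Let $\vartheta_0$ be the current parameter and $\vartheta^\dagger$ the minimizer. Optimality along the segment joining them, together with convexity of $V$, gives

$$V(\vartheta_0)-V(\vartheta^\dagger)\ge-\langle\nabla B(\vartheta^\dagger),\vartheta_0-\vartheta^\dagger\rangle.$$

Hence

$$\Delta(n)\ge B(\vartheta_0)-B(\vartheta^\dagger)-\langle\nabla B(\vartheta^\dagger),\vartheta_0-\vartheta^\dagger\rangle=D_{\rm KL}(\pi_{\vartheta^\dagger}\|\pi_{\vartheta_0}).$$

Part (c) follows because $D_\beta=\beta D_{\rm KL}$ for Gaussians with equal covariance. ∎

*Proof of Theorem 5.2.* By (3) and (6), Lemma A.1 applies, and $A\le S$. Fix $L>1$ with $\eta L^{2\beta}<\phi_\beta(L)$, and put $X=1+\bar UL^\beta/\phi_\beta(L)<\infty$. Taking the supremum in the lemma gives $\bar U\le L^\beta X\eta$. Therefore

$$X\le\big(1-\eta L^{2\beta}/\phi_\beta(L)\big)^{-1}.$$

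Applying the lemma at the root and optimizing over $L$ proves (i).

Convexity of $\psi$ and (6) give $\psi(\lambda\Delta(n))\le k\Delta(n)\le k\delta(n)/(\alpha-1)$. By (5),

$$S(\varnothing)\le k\kappa^\alpha\Delta,\qquad\eta\le k\frac{\kappa^\alpha-1}{\alpha-1}.$$

Thus (ii) follows from (i).

For (iii), inequality (10) at a decision node gives

$$\mathbb E_{\pi^\dagger}[v(n')]\ge e^{\Delta(n)}\mathbb E_n[v(n')]=v(n)e^{\alpha\Delta(n)}\ge v(n)+\alpha\Delta(n).$$

Telescoping under $Q^\dagger$ bounds the expected remaining sum of $\Delta(m)$, from any node, by $(\kappa^\alpha-1)/\alpha$. The KL chain rule and (3) then give $\bar U\le\lambda(\kappa^\alpha-1)/\alpha$. Since $A(\varnothing)\le\lambda\kappa^\alpha\Delta$, Lemma A.1 proves (iii). ∎

*Proof of Corollary 6.1.* Applying (10) with $w=g^\alpha$ and $z=q^\dagger/p$ gives

$$\log\frac{J(Q^\dagger)}{J(P)}\ge\Delta\ge\frac{D_\beta(Q^\dagger\|P)}{C}.$$

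Sum over iterations and use $1\le J\le\kappa^\alpha$. ∎

### A.4 Technical Lemma

**Lemma A.1.** *Let $\beta\ge1$. Suppose that $\pi^\dagger(\cdot|n)\ll\pi(\cdot|n)$ at every decision node and that $a(n)=\mathbb E_n[\phi_\beta(\xi)]$ is uniformly bounded. Define*

$$A(n)=\mathbb E_n\sum_{m\succeq n}a(m),\qquad U(n)=\psi\big(D_\beta(Q^\dagger(\cdot|n)\|P(\cdot|n))\big).$$

*Let $\bar U$ be the supremum of $U$ over nodes containing an action. Then $\bar U<\infty$ and, for all $n$ and $L>1$,*

$$U(n)\le L^\beta\left(1+\frac{\bar UL^\beta}{\phi_\beta(L)}\right)A(n).$$

*Proof.* For a constant $z\ge0$ and a nonnegative random variable $W$ with mean one, direct expansion gives

$$\mathbb E[\phi_\beta(zW)]=\phi_\beta(z)+z^\beta\,\mathbb E[\phi_\beta(W)].\tag{11}$$

Since $U(n)=\mathbb E_n[\phi_\beta(\prod_{m\succeq n}\xi)]$, we obtain $U(n)=a(n)+\mathbb E_n[\xi^\beta U(n')]$. The quantity $\mathbb E_n[\xi^\beta]=1+ba(n)$ is bounded and the horizon is finite, so $\bar U<\infty$.

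Let $n=n_0,n_1,\dots$ be the path from $n$, and let $Z_j$ be the product of its first $j$ likelihood ratios. Stop at the first index $T$ at which $Z_T>L$ or $n_T$ is a leaf. By (11),

$$U(n)=\mathbb E_n[\phi_\beta(Z_T)]+\mathbb E_n[Z_T^\beta U(n_T)],$$

$$\mathbb E_n[\phi_\beta(Z_T)]=\mathbb E_n\sum_{j<T}Z_j^\beta a(n_j)\le L^\beta A(n).$$

If $Z_T\le L$, then $n_T$ is a leaf and $U(n_T)=0$. Otherwise, $n_T$ contains an action and $U(n_T)\le\bar U$. The function $\phi_\beta(z)/z^\beta$ has derivative $\beta z^{-\beta-1}(z-1)$, so it increases for $z>1$. In both cases,

$$Z_T^\beta U(n_T)\le\frac{\bar UL^\beta}{\phi_\beta(L)}\,\phi_\beta(Z_T).$$

Combining the last three displays proves the lemma. ∎
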